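# Online Bidding under RoS Constraints and the Winner's Curse

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertiser who does not know the value of an impression often bids against competitors who do. Vijayan et al. (WWW 2025) showed that an advertiser who sees the allocation and payment curves can maximize value under budget and Return-on-Spend (RoS) constraints with $\widetilde O(\sqrt T)$ regret and constraint violation. Their bound is logarithmic in the size of the bid set $\mathcal B$, but their analysis requires that winning carry no information about the value. We determine how far this guarantee extends when that condition fails.

Suppose that, in a first-price auction, the expected value rises with the highest competing bid by at most $\xi$ in total. We prove that the minimax regret and violation are, up to one factor of $\log T$,
$$\sqrt{T\cdot\min\{|\mathcal B|,\ 1+(\xi^2T)^{1/5}\}}.$$
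For constant $\xi$ and many bids, this is $T^{3/5}$. The lower bound holds when the curves are known in advance, and it applies to the violation of every algorithm with sublinear regret. Our matching algorithm needs neither the curves, nor $\xi$, nor a Slater point. Without monotonicity such adaptation is impossible: sublinear regret then forces $\Omega(T^{2/3})$ violation even on an instance with independent values.

## 1 Introduction

Automated bidders commonly maximize the value of the impressions they win, subject to a budget and to a lower bound on value per unit of spend. The value is often observed only after a win. Vijayan et al. [21] study this problem when the platform reports the win probability and the payment at every bid. Their algorithm, UCB-RoS, estimates a single number, the mean value, and multiplies it by the allocation curve. A win at one bid is then informative about every bid. This is how they replace the factor $\sqrt{|\mathcal B|}$ of general constrained bandits by $\sqrt{\log|\mathcal B|}$.

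That step is valid when the impressions won are a representative sample. Competitors, however, tend to bid more for better impressions, so a low bid wins mostly poor ones. This is the *winner's curse*, a recognized feature of display advertising [4]. Its standard model is affiliation [16], which implies that the expected value is nondecreasing in the highest competing bid.

We ask how much of the guarantee of [21] can be kept, by any algorithm, in such a market.

### 1.1 Our Main Result

Let $\xi\in[0,1]$ bound the total increase of the expected value as a function of the highest competing bid. Define the *effective number of bids*
$$K^*=\min\{|\mathcal B|,\ 1+(\xi^2T)^{1/5}\}.$$

**Theorem (Informal; see Theorems 3.3 and 4.5).** *In first-price auctions with affiliated values, any algorithm with worst-case regret below $T/20$ has worst-case RoS violation $\Omega(\sqrt{K^*T})$. This holds even if it knows the allocation and payment curves, sees every winning bid, and the optimal per-round value $V$ is at least $1/16$. Conversely, one algorithm, which is not told $\xi$, has regret and both violations $O(\sqrt{K^*T}\log T)$. It needs either the curves or the winning bids.*

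The $\widetilde O(\sqrt T)$ rate therefore extends, uniformly in $\mathcal B$, exactly as far as $\xi=\widetilde O(T^{-1/2})$. For constant $\xi$, the factor $\sqrt{|\mathcal B|}$ removed in [21] is necessary until $|\mathcal B|$ reaches $T^{1/5}$.

**Comparison to prior work.** The table gives the minimax rate of the largest of regret and the two violations, for large $\mathcal B$ and up to logarithms. Every entry is proved below.

| Feedback about the auction | Independent | Affiliated | Arbitrary dependence |
|---|---|---|---|
| Expected curves, or the winning bid | $T^{1/2}$ | $\mathbf{T^{3/5}}$ | $T^{2/3}$ |
| The highest competing bid, in every round | $T^{1/2}$ | $T^{1/2}$ | $T^{1/2}$ |

The independent case with reported curves is the setting of [21]. The exponents in the last column were found by Cesa-Bianchi et al. [7] for an unconstrained bidder who maximizes utility. To our knowledge, the affiliated rate in the first row was not known for either objective. We settle it for both.

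**Scope.** Our polynomial lower bounds concern platforms that report win probabilities, as bid simulators do [10], or that announce the winning bid. They do not apply when the winner is also shown the runner-up's bid, which is the second row of the table. They do not contradict [21] for independent values.

**Computational aspects.** The algorithm revises its plan in $O(\log^2T)$ phases. Apart from processing samples, each phase takes $O(|\mathcal B|^2)$ arithmetic operations.

### 1.2 Key Technical Contributions

Our hard instances come from a classical equilibrium. When an informed bidder faces an uninformed one in a first-price auction, the uninformed bidder breaks even at every bid in its support [9]. For an RoS bidder, this means zero Slater slack and constant $V$, which is the regime that motivates [21].

We discretize this market and overprice the higher bids by about $\Delta$. We then make one hidden bid feasible by moving value between two adjacent types of impression. No other bid can detect the move. Affiliation leaves room for about $\sqrt{\xi/\Delta}$ such hiding places, and inspecting one costs about $1/\Delta$ in violation. Equating the total with $\Delta T$ gives the exponent $3/5$. The change of measure is the usual one for bandits [5].

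The upper bound starts from the observation that affiliation makes expected value a *convex* function of win probability. A convex function can be learned from few evaluations, and the evaluations certify their own accuracy. We use a form of the sandwich method [17, 18].

There are two obstacles. The evaluation points must belong to nearly optimal and nearly feasible policies, which may give them very small weight. Also, without a Slater point, a nearly feasible policy may earn far more than $V$, so one cannot eliminate policies by comparing their values. We handle the first obstacle by grouping bids by the weight with which they can be played. We handle the second by approaching $V$ from above with the inexact secant method of Aravkin et al. [3].

### 1.3 Related Work

With known values, bidding under an RoS constraint has been studied for truthful auctions [11] and for first-price and other non-truthful auctions [1, 8]. The $\Omega(T^{2/3})$ bound of [1] for win/loss feedback comes from an unknown allocation curve. In our lower bounds that curve is known.

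Unknown values without constraints are studied in [22, 10, 7]. The closest work is [7], whose *semi-transparent* model is our winning-bid feedback. It proves a $\widetilde\Theta(T^{2/3})$ rate under arbitrary dependence by embedding a multi-armed bandit. That a low bid reveals the allocation curve above it was used by Han et al. [12].

With constraints, Hu et al. [13] allow contexts and unknown values. They assume that values and competing bids are conditionally independent, and their RoS formulation assumes a Slater condition. General constrained bandit algorithms allow any dependence at a cost of $\widetilde O(\sqrt{|\mathcal B|T})$ [6]. Aggarwal [2] shows, by a two-point argument, that a noisy constraint without a Slater point forces violation $\Omega(\sqrt{T\log T})$ at regret $O(\sqrt T)$. Our dichotomy between violation and linear regret has the same form, at a polynomially larger scale.

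The exponent $3/5$ also governs one-dimensional bandits with twice-differentiable rewards [20]. We assume no smoothness. Moreover, adaptation to unknown smoothness is in general impossible in bandits [14], whereas adaptation to $\xi$ costs at most a logarithm.

## 2 Preliminaries

The bid set $\mathcal B\subset[0,1]$ is finite and contains $0$. In each round $t\in[T]$, a value and a highest competing bid $(v_t,m_t)\in[0,1]^2$ are drawn independently from a distribution $\mathcal P$. The learner sees neither, and bids $b_t\in\mathcal B$. If $b_t\ge m_t$, it wins, pays $b_t$, and receives and observes $v_t$. Write
$$x(b)=\mathbb P(m\le b),\qquad q(b)=b\,x(b),\qquad r(b)=\mathbb E[v\,\mathbf 1\{m\le b\}]$$
for the expected allocation, spend and value. A *policy* is a distribution $w$ on $\mathcal B$, and $q(w)$ and $r(w)$ denote averages under $w$.

The learner always knows whether it won. We consider two kinds of further information.

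- **Curve feedback.** The functions $x$ and $q$ are given. These are the observations of [21] when the reported allocation function is $x$ and the payment is the bid.
- **Winning-bid feedback.** After round $t$, the learner sees $\max\{b_t,m_t\}$.

Our lower bounds grant both. Our algorithm needs only one.

**Affiliation.** Let $\mathcal A(\xi)$ be the set of distributions for which $\mu(m)=\mathbb E[v\mid m]$ is nondecreasing and takes values in an interval of length $\xi$. Independent values lie in $\mathcal A(0)$, and all affiliated pairs $(v,m)$ lie in $\mathcal A(1)$ [16]. Our hard instances have binary values, for which monotonicity of $\mu$ is equivalent to affiliation.

**Lemma 2.1.** *If $\mathcal P\in\mathcal A(\xi)$, then $r(b)=\Gamma(x(b))$ for a convex, $1$-Lipschitz function $\Gamma$ on $[0,1]$ whose slopes lie in an interval of length $\xi$.*

*Proof.* Let $Q$ be the quantile function of $m$, so that $Q(u)\le b$ exactly when $u\le x(b)$. Take $\Gamma(z)=\int_0^z\mu(Q(u))\,du$. ∎

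**Analysis setup.** The RoS target is normalized to $1$, and the budget is $\rho T$ with $\rho>0$. The benchmark is
$$V=\max\{r(w):\ q(w)\le r(w),\ q(w)\le\rho\}.$$
We measure
$$\mathsf{Regret}=TV-\mathbb E\sum_t r(b_t),$$
$$\mathsf{Viol}_{\rm RoS}=\mathbb E\sum_t\big(q(b_t)-r(b_t)\big),\qquad \mathsf{Viol}_{\rm bud}=\mathbb E\sum_t q(b_t)-\rho T.$$

**Remark 2.2.** The benchmark of [21] has $\mathbb E[v]\,x(b)$ in place of $r(b)$. The two agree on $\mathcal A(0)$. Under dependence, the product form can be unattainable with any feedback.

For example, let $m$ be uniform on $\{1/4,1/2\}$, $v=\mathbf 1\{m=1/2\}$, $\mathcal B=\{0,1/4,1/2\}$ and $\rho=1/8$. The product form rates the bid $1/4$ as feasible with value $1/4$. But $r\le q$ at every bid, so no algorithm earns more than $T/8+\mathsf{Viol}_{\rm bud}$.

## 3 Lower Bounds

**Constructing the instances.** Fix an integer $J\ge1$ and set
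$$n=4J,\qquad \Delta=\tfrac18\sqrt{J/T},\qquad \mathcal J=\{3J,\dots,4J-1\}.$$
An impression has a type $i$, uniform on $[n]$. Its competing bid is $c_i$, where
$$0<c_1\le\dots\le c_J<c_{J+1}<\dots<c_n\le1.$$
The bid set is $\{0,c_1,\dots,c_n\}$. If several $c_i$ coincide, we name that bid by the largest index. Thus the bid $c_j$ wins exactly the types $1,\dots,j$.

Under $\mathcal P_0$, the value of type $i$ is Bernoulli with mean $\mu_i$, where $\mu_1\le\dots\le\mu_n$. For $j\in\mathcal J$, the instance $\mathcal P_j$ replaces $\mu_j$ by $\mu_j+n\Delta$ and $\mu_{j+1}$ by $\mu_{j+1}-n\Delta$. We require that all means, before and after the change, lie in $[1/4,3/4]$.

All these instances share the same curves $x$ and $q$. Their value functions satisfy
$$r_j(b)=r_0(b)+\Delta\,\mathbf 1\{b=c_j\}.\tag{3.1}$$
Let $N_j$ count the rounds with $b_t=c_j$. The next lemma is proved in Appendix B.

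**Lemma 3.1.** *For every algorithm, every $j\in\mathcal J$, and every function $Y\in[0,T]$ of the bids and observations,*
$$\mathbb E_jY\le\mathbb E_0Y+\frac T4\sqrt{\frac{J\,\mathbb E_0N_j}{T}}.$$

**Choosing the prices.** Under $\mathcal P_0$, the break-even price for the types $1,\dots,j$ is $\beta_j=\frac1j\sum_{i\le j}\mu_i$. It is nondecreasing in $j$. Take $\rho=1$ and
$$c_j=\beta_j\quad(j\le J),\qquad c_j=\beta_j+\Delta j/n\quad(j>J).\tag{3.2}$$
These prices are ordered as required. They are at most $1$, because the condition on the means gives $n\Delta\le1/2$.

**Lemma 3.2.** *With the prices (3.2), every instance has $V\ge1/16$. Every algorithm has either $\mathsf{Viol}_{\rm RoS}\ge\sqrt{JT}/2048$ on $\mathcal P_0$, or $\mathsf{Regret}\ge T/20$ on some $\mathcal P_j$.*

*Proof.* Under $\mathcal P_0$, the deficit $q-r_0$ is zero at every bid up to $c_J$. At $c_j$ with $j>J$, it equals $\Delta(j/n)^2\in[\Delta/16,\Delta]$. In particular, $c_J$ is feasible in every instance, with value $r_0(c_J)\ge1/16$.

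Let $N$ count the rounds with $b_t>c_J$. If $\mathbb E_0N>T/16$, then the violation on $\mathcal P_0$ is at least $\Delta T/256=\sqrt{JT}/2048$.

Otherwise, some $j\in\mathcal J$ has $\mathbb E_0N_j\le T/(16J)$, and Lemma 3.1 gives $\mathbb E_jN\le T/8$. By (3.1), the bid $c_j$ is feasible under $\mathcal P_j$. Its win probability exceeds that of $c_J$ by at least $1/2$, so $V\ge r_0(c_J)+1/8$.

Bids up to $c_J$ earn at most $r_0(c_J)$. Any other bid earns at most $r_0(c_J)+9/16$, since the types above $J$ have total probability $3/4$ and means at most $3/4$. Hence the regret on $\mathcal P_j$ is at least
$$\frac T8-\frac9{16}\cdot\frac T8=\frac{7T}{128}\ge\frac T{20}.\qquad∎$$

**Theorem 3.3.** *Let $T\ge1$, $K\ge3$ and $\xi\in[0,1]$, and put $K^*=\min\{K,1+(\xi^2T)^{1/5}\}$. There is a bid set of size at most $K$, and a finite family in $\mathcal A(\xi)$ with common curves and $V\ge1/16$, such that the following holds. Every algorithm with $\mathsf{Regret}<T/20$ on the whole family has, on some member,*
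$$\mathsf{Viol}_{\rm RoS}\ge\sqrt{K^*T}/6000.$$

*Proof.* Suppose first that $K\ge5$ and $\xi^2T\ge64$. Let $J$ be the largest integer with $4J+1\le K$ and $64J^5\le\xi^2T$. Then $J\ge1$. By maximality, either $K\le4J+4$ or $(\xi^2T)^{1/5}<64^{1/5}(J+1)$. In both cases $K^*\le8J$.

Take
$$\mu_i=\frac14+\frac{\xi i}{2n}.\tag{3.3}$$
The inequality $64J^5\le\xi^2T$ is equivalent to $2n\Delta\le\xi/(2n)$, and the right side is $\mu_{j+1}-\mu_j$. So the two changed means stay in $[\mu_j,\mu_{j+1}]$ and keep their order. All instances therefore lie in $\mathcal A(\xi)$, and Lemma 3.2 gives the claim.

In the remaining case, $K^*\le4$. Put $\theta=1/(32\sqrt T)$, $\mathcal B=\{0,1/4,1/4+\theta\}$ and $\rho=1$. Let $m=1/4$ with probability $1/4$, and $m=1/4+\theta$ otherwise. Let $v$ be Bernoulli and independent of $m$, with mean $1/4$ in the first instance and $1/4+\theta$ in the second. Both instances have $V\ge1/16$.

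Even if every pair $(v_t,m_t)$ is revealed, the divergence between the two histories is at most $16T\theta^2/3=1/192$. Their total variation distance is thus at most $1/16$. Let $N$ count the top bids. If $\mathbb EN>T/16$ in the first instance, the violation there is at least $\sqrt T/512$. Otherwise $\mathbb EN\le T/8$ in the second instance. There the top bid is optimal and every other bid loses at least $3/16$, so the regret exceeds $T/20$. ∎

Allowing more bids cannot help the learner. Rounding a bid down to the constructed set preserves its value and its information, and does not raise the payment.

Next we drop monotonicity. The cost then falls on instances that have no dependence at all.

**Theorem 3.4.** *Let $T\ge4$. There is a bid set of size $O(T^{1/3})$ with the following property. Every algorithm with $\mathsf{Regret}<T/20$ on all joint distributions has $\mathsf{Viol}_{\rm RoS}=\Omega(T^{2/3})$ on an instance with $V\ge1/16$ in which $v$ is independent of $m$.*

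*Proof.* Take all $\mu_i=1/2$ and $J=\lfloor(T/4)^{1/3}\rfloor$. Then $n\Delta=J^{3/2}/(2\sqrt T)\le1/4$, so the means stay in $[1/4,3/4]$. Apply Lemma 3.2. ∎

Hence any algorithm that meets the bound of [21] for independent values has linear regret on some dependent instance with the same curves.

Finally, the affiliated rate persists under a Slater condition, and without any constraints.

**Proposition 3.5.** *Let $J\ge8$ and $64J^5\le\xi^2T$. For every algorithm, each of the following holds on some instance in $\mathcal A(\xi)$ with $4J+1$ bids.*

*(a) Some policy has slack at least $3/64$ in both constraints, and yet $\mathsf{Regret}+2\,\mathsf{Viol}_{\rm bud}\ge\sqrt{JT}/64$.*

*(b) The regret for the utility $r-q$, against the best fixed bid, is at least $5\sqrt{JT}/64$.*

*Proof.* Use the means (3.3), for which the $\beta_i$ are strictly increasing. For either choice of prices below, some $j\in\mathcal J$ has $\mathbb E_0N_j\le T/J$. Lemma 3.1 then gives $\mathbb E_jN_j\le3T/8$. We work under this $\mathcal P_j$.

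(a) Set $c_i=\beta_i/2$ and $\rho=q(c_{3J})\ge3/32$. Then $r_j=2q+\Delta\mathbf 1\{b=c_j\}$, and $\rho\le q(c_j)\le\rho+3/32\le2\rho$. Consider the policy that bids $c_j$ with probability $\rho/q(c_j)\ge1/2$, and $0$ otherwise. It is feasible, so $V\ge2\rho+\Delta/2$. Halving its weight on $c_j$ leaves slack at least $\rho/2$ in both constraints. Finally,
$$\mathsf{Regret}+2\,\mathsf{Viol}_{\rm bud}\ge\Delta\,(T/2-\mathbb E_jN_j)\ge\Delta T/8.$$

(b) Set $c_i=\beta_i$. The utility is $\Delta$ at $c_j$ and zero elsewhere, so the regret is at least $5\Delta T/8$. ∎

## 4 Chord-RoS

We now show that Theorem 3.3 is tight up to a logarithm. We describe the algorithm for winning-bid feedback. With curve feedback, use $x$ itself wherever an estimate of $x$ appears. Throughout, $T\ge2$ and $L=\ln(3T)$. The four lemmas of this section are proved in Appendices C–F.

**Target levels.** For a guess $y$ of the optimal value, define
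$$\ell_y(w)=\max\{y-r(w),\ q(w)-r(w),\ q(w)-\rho\},\qquad D(y)=\min_w\ell_y(w).$$
When $y\ge V$, the loss $\ell_y(w)$ bounds the one-round regret and both one-round violations of $w$. Let $\mathcal W_2$ be the set of policies supported on at most two bids.

**Lemma 4.1.** *The function $D$ is convex and $1$-Lipschitz. It satisfies $D(V)=0$, and $D(y)>0$ exactly when $y>V$. The minimum defining $D(y)$ is attained in $\mathcal W_2$.*

**Learning a convex function on a given set.** Let $Z\subset[0,1]$ be finite, and suppose we can query $\Gamma$ at points of $Z$ with error at most $\eta$. We store the answers, so no point is queried twice. Run $\mathsf{Chord}(\min Z,\max Z)$, where $\mathsf{Chord}(a,c)$ does the following.

1. Query $a$ and $c$. If no point of $Z$ lies strictly between them, output these answers and return.
2. Let $z^-$ be the largest point of $Z$ that is at most $(a+c)/2$. Let $z^+$ be the smallest point that is at least $(a+c)/2$. Query both.
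3. If both answers are within $3\eta$ of the line through the answers at $a$ and $c$, output that line on $Z\cap[a,c]$. Otherwise call $\mathsf{Chord}(a,z^-)$ and $\mathsf{Chord}(z^+,c)$.

**Lemma 4.2.** *Let $\Gamma$ be convex, with slopes in an interval of length $\xi$. The procedure makes at most $4+16\sqrt{\xi/\eta}$ queries, and its output is within $11\eta$ of $\Gamma$ on all of $Z$.*

**Evaluating a set of policies.** Given a nonempty compact set $\mathcal W\subseteq\mathcal W_2$ and $\epsilon\in(0,1]$, the routine $\mathsf{Evaluate}(\mathcal W,\epsilon)$ estimates every policy in $\mathcal W$ while playing only policies in $\mathcal W$.

Let $\omega(b)=\max_{w\in\mathcal W}w(b)$, attained by $w^b$. For each integer $i\ge0$ with $2^i<4/\epsilon$, put
$$A_i=\{b:\ 2^{-i-1}<\omega(b)\le2^{-i}\},\qquad\delta_i=2^i\epsilon/100,\qquad n_i=\lceil L/\delta_i^2\rceil.$$
To *probe* a bid $b\in A_i$, play $w^b$ until $b$ has been submitted $n_i$ times, and keep the observations from those $n_i$ rounds. For each nonempty $A_i$, do the following.

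1. Probe $\min A_i$. The winning bids reveal $\mathbf 1\{m_t\le b\}$ for every $b\in A_i$. Let $\widehat x(b)$ be its empirical mean, and set $\widehat q(b)=b\,\widehat x(b)$.
2. Run $\mathsf{Chord}$ on $Z=\widehat x(A_i)$ with $\eta=2\delta_i$. To answer a query at $z$, probe a bid $b\in A_i$ with $\widehat x(b)=z$, and return the empirical mean of $v_t\mathbf 1\{m_t\le b\}$. Let $\widehat r(b)$ be the output at $\widehat x(b)$.

For all other bids, set $\widehat r(b)=\widehat q(b)=0$. Define
$$M(\epsilon)=\min\{|\mathcal B|,\ 1+\sqrt{\xi/\epsilon}\}.$$

**Lemma 4.3.** *Let $\mathcal P\in\mathcal A(\xi)$. With probability at least $1-1/T$, every call to $\mathsf{Evaluate}(\mathcal W,\epsilon)$ within the horizon uses $O(LM(\epsilon)/\epsilon^2)$ rounds. If the call finishes, it has used at least $\epsilon^{-2}$ rounds, and*
$$|\widehat r(w)-r(w)|\le\epsilon/2,\qquad|\widehat q(w)-q(w)|\le\epsilon/2\qquad\text{for all }w\in\mathcal W.$$

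We call this the *good event*.

**Updating the level.** At each level $y$, the algorithm eliminates policies until it has shown that $D(y)$ is positive and has found it within a factor $3/2$. It then lowers $y$ by a secant step, which by convexity cannot pass $V$.

> **Algorithm 1: Chord-RoS**
>
> **Input:** $\mathcal B$, $\rho$, $T$. Set $y_1=1$. For stages $k=1,2,\dots$, until $T$ rounds have passed:
>
> 1. Set $\mathcal W\leftarrow\mathcal W_2$ and $\epsilon\leftarrow1$.
> 2. *(One phase.)* Call $\mathsf{Evaluate}(\mathcal W,\epsilon)$. Form $\widehat\ell$ by substituting $\widehat r,\widehat q$ into $\ell_{y_k}$, and let $\widehat D=\min_{\mathcal W}\widehat\ell$.
> 3. If $\widehat D<5\epsilon$, set $\mathcal W\leftarrow\{w\in\mathcal W:\widehat\ell(w)\le\widehat D+2\epsilon\}$, halve $\epsilon$, and return to step 2.
> 4. Otherwise, set $d_k^\pm=\widehat D\pm\epsilon$ and $y_{k+1}=y_k-h_k$, where
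> $$h_1=d_1^-,\qquad h_k=h_{k-1}\,\frac{d_k^-}{d_{k-1}^+-d_k^-}\quad(k\ge2).$$
> If the denominator is not positive, bid $0$ from then on.

Since $\widehat\ell$ is a maximum of three affine functions, the surviving mixtures of any two bids form an interval. So $\mathcal W$ can be stored and updated with $O(|\mathcal B|^2)$ operations.

**Lemma 4.4.** *On the good event:*

*(a) every denominator in step 4 is positive, and every level lies in $[V,1]$;*

*(b) every policy played in stage $k$ at accuracy $\epsilon$ satisfies $\ell_{y_k}(w)\le16\epsilon$;*

*(c) there are $O(\log T)$ stages.*

**Regret and constraint violation bound.** Our guarantee allows no cancellation between rounds.

**Theorem 4.5.** *Let $\mathcal P\in\mathcal A(\xi)$, and let $w_t$ be the policy that Algorithm 1 plays in round $t$. With probability at least $1-1/T$,*
$$\sum_{t=1}^T\max\{0,\ V-r(w_t),\ q(w_t)-r(w_t),\ q(w_t)-\rho\}=O\big(\sqrt{K^*T}\,\log T\big).$$
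*The same bound holds for $\mathsf{Regret}$, $\mathsf{Viol}_{\rm RoS}$ and $\mathsf{Viol}_{\rm bud}$. The implied constant is absolute.*

*Proof.* Since $\ell_V\ge D(V)=0$, the summand equals $\ell_V(w_t)$. Work on the good event. By Lemma 4.4(a) and (b), the summand is at most $16\epsilon$ in a phase of accuracy $\epsilon$.

Fix $\epsilon_0>0$. The phases with $\epsilon\le\epsilon_0$ contribute at most $16\epsilon_0T$ in total. By Lemma 4.3, a phase with $\epsilon>\epsilon_0$ contributes $O(LM(\epsilon_0)/\epsilon)$. Within one stage these terms form a geometric series, and there are $O(L)$ stages. Therefore
$$\sum_t\ell_V(w_t)=O\!\left(\epsilon_0T+\frac{L^2M(\epsilon_0)}{\epsilon_0}\right).\tag{4.1}$$

Choose $\epsilon_0=L\sqrt{K^*/T}$. We claim that $M(\epsilon_0)\le K^*$. This is clear if $K^*=|\mathcal B|$ or $\xi=0$. Otherwise $\epsilon_0\ge(\xi^2T)^{1/10}/\sqrt T$, which gives $\sqrt{\xi/\epsilon_0}\le(\xi^2T)^{1/5}$. So (4.1) is $O(L\sqrt{K^*T})$.

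The policy $w_t$ is fixed before round $t$, and $b_t\sim w_t$. Also $\ell_V\le1$, so the complement of the good event adds at most $1$ in expectation. The three expected bounds follow. ∎

For independent values, the bound is $O(\sqrt T\log T)$. This has an extra factor $\sqrt{\log T}$ compared with [21], but no dependence on $V$ or $|\mathcal B|$. Protection against the winner's curse thus costs little when the curse is absent. By Theorem 3.4, the same is false for arbitrary dependence.

**Remark 4.6 (Other settings).** Changing only $\mathsf{Evaluate}$ gives the remaining upper bounds in the table of Section 1.1. A single stage handles utility maximization. See Appendix G.

## 5 Conclusion and Future Work

The allocation and payment curves suffice for square-root regret and violation when winning says nothing about value. Under affiliation, the optimal rate for large bid sets becomes $\sqrt T+\xi^{1/5}T^{3/5}$, up to a logarithm, and one algorithm attains it for all $\xi$. Showing the winner the competing bid restores the square-root rate.

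Our bounds differ by a factor of $\log T$, and we do not know the right power of the logarithm. We also leave open whether the exponent $3/5$ persists when the market changes over time.

## A Standard Results

**Fact A.1 (Hoeffding; Dvoretzky–Kiefer–Wolfowitz [15]).** Take $n$ i.i.d. samples in $[0,1]$. Their mean is within $\delta$ of its expectation, except with probability at most $2e^{-2n\delta^2}$. The same bound holds for the largest deviation of their empirical distribution function.

**Fact A.2 (Chernoff).** A binomial variable with mean $\lambda$ is at most $\lambda/4$ with probability at most $e^{-9\lambda/32}$.

**Fact A.3 ([19, Chapters 14 and 15]).** Fix an algorithm and two instances. The Kullback–Leibler divergence between the two histories is the sum, over actions, of the one-round divergence times the expected number of plays under the first instance. Total variation distance is at most $\sqrt{\mathrm{KL}/2}$. For Bernoulli laws, $\mathrm{kl}(a,a')\le(a-a')^2/(a'(1-a'))$.

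## B Proof of Lemma 3.1

A losing bid observes $m$, whose law is the same in all instances. A winning bid $b$ observes only $v\in\{0,1\}$, and these two outcomes have probabilities $x(b)-r(b)$ and $r(b)$. By (3.1), the one-round laws under $\mathcal P_0$ and $\mathcal P_j$ therefore agree unless $b=c_j$.

At $c_j$, the win probability is $z=j/n\ge3/4$. The two conditional means of $v$ given a win lie in $[1/4,3/4]$ and differ by $\Delta/z$. The one-round divergence is thus at most
$$z\cdot\frac{(\Delta/z)^2}{3/16}\le8\Delta^2=\frac J{8T}.$$
By Fact A.3, the total variation distance between the histories is at most $\frac14\sqrt{J\,\mathbb E_0N_j/T}$. The claim follows because $Y\in[0,T]$. ∎

## C Proof of Lemma 4.1

The function $\ell_y(w)$ is jointly convex in $(y,w)$ and $1$-Lipschitz in $y$. Minimizing over the simplex preserves both properties.

We have $D(y)\le0$ exactly when some feasible policy has value at least $y$, that is, when $y\le V$. Continuity gives $D(V)=0$.

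Finally, for fixed $q(w)$, the loss does not increase with $r(w)$. So it has a minimizer on the upper boundary of the polygon $\operatorname{conv}\{(q(b),r(b)):b\in\mathcal B\}$. Every point of that boundary is a mixture of at most two bids. ∎

## D Proof of Lemma 4.2

Consider a call on $[a,c]$ that reaches step 3. Let $e$ be the true chord of $\Gamma$ over $[a,c]$ minus $\Gamma$. It is concave, nonnegative, and zero at both ends. The line used by the procedure is within $\eta$ of the true chord on $[a,c]$.

*Accuracy.* If the line is accepted, then $e(z^\pm)\le5\eta$. For $z\in[a,z^-]$, concavity gives
$$e(z^-)\ge\frac{c-z^-}{c-z}\,e(z)\ge\frac12e(z).$$
The same argument applies on $[z^+,c]$, and no point of $Z$ lies strictly between $z^-$ and $z^+$. So $e\le10\eta$ on $Z\cap[a,c]$, and the output has error at most $11\eta$. If the line is rejected, the two recursive calls cover $Z\cap[a,c]$.

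*Number of queries.* Rejection implies $\max e>\eta$. On the other hand, $\max e\le(c-a)s$, where $s=\Gamma'_-(c)-\Gamma'_+(a)$ is the increase in slope inside the interval.

At recursion depth $d$ there are at most $2^d$ intervals. They have disjoint interiors and length at most $2^{-d}$, and their increases in slope sum to at most $\xi$. Hence the number of rejections is at most
$$\sum_{d\ge0}\min\{2^d,\ 2^{-d}\xi/\eta\}\le4\sqrt{\xi/\eta}.$$
There are thus at most $1+8\sqrt{\xi/\eta}$ calls. Beyond the two initial endpoints, each call makes at most two new queries. ∎

## E Proof of Lemma 4.3

Imagine that a probe interrupted by the horizon is allowed to finish. Condition on the history at the start of a probe of $b\in A_i$. The draw of the bid is independent of the current pair $(v_t,m_t)$, so the $n_i$ retained pairs are i.i.d. from $\mathcal P$. Consider three possible failures.

- The empirical mean of $v\mathbf 1\{m\le b\}$ differs from $r(b)$ by more than $\delta_i$.
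- The empirical distribution function of $m$ differs somewhere from the true one by more than $\delta_i$.
- The probe lasts more than $2^{i+3}n_i$ rounds.

By Fact A.1, each of the first two has probability at most $2e^{-2L}$. For the third, the expected number of submissions of $b$ in $2^{i+3}n_i$ draws is at least $4n_i$. Since $\delta_i<1/25$, Fact A.2 bounds its probability by $e^{-9n_i/8}\le e^{-2L}$.

At most $T$ probes start within the horizon. So no failure occurs, with probability at least $1-5Te^{-2L}\ge1-1/T$. Assume this from now on.

*Accuracy.* For $b\in A_i$, both $\widehat x(b)$ and $\widehat q(b)$ have error at most $\delta_i$. By Lemma 2.1, $|r(b)-\Gamma(\widehat x(b))|\le\delta_i$. Each query is therefore answered within $2\delta_i$ of $\Gamma$, as $\mathsf{Chord}$ requires. Lemma 4.2 gives $|\widehat r(b)-r(b)|\le23\delta_i$.

Multiplied by $\omega(b)\le2^{-i}$, the errors in $\widehat r(b)$ and $\widehat q(b)$ are at most $\epsilon/4$. The same holds for bids in no group, since they have $\omega(b)\le\epsilon/4$. A policy in $\mathcal W$ uses at most two bids, which gives the bound $\epsilon/2$.

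*Duration.* Each group needs at most
$$1+\min\big\{|\mathcal B|,\ 4+16\sqrt{\xi/(2\delta_i)}\big\}=O(M(\epsilon))$$
probes. A probe in $A_i$ lasts at most $2^{i+3}n_i=O(2^{-i}L/\epsilon^2)$ rounds. Summing over $i$ gives the upper bound.

For the lower bound, every policy in $\mathcal W$ gives some bid weight at least $1/2$. So $A_0\cup A_1$ is nonempty, and one probe there takes at least $\epsilon^{-2}$ rounds. ∎

## F Proof of Lemma 4.4

*Within a stage.* Fix a minimizer $w^\circ\in\mathcal W_2$ of $\ell_{y_k}$. In each completed phase, $|\widehat\ell-\ell_{y_k}|\le\epsilon$ on $\mathcal W$. If $w^\circ\in\mathcal W$, it follows that
$$|\widehat D-D(y_k)|\le\epsilon\qquad\text{and}\qquad\widehat\ell(w^\circ)\le\widehat D+2\epsilon.$$
By induction, $w^\circ$ is never eliminated. When the stage ends we have $\widehat D\ge5\epsilon$, and so
$$4\epsilon\le d_k^-\le D(y_k)\le d_k^+\le\tfrac32d_k^-.\tag{F.1}$$

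*Part (a).* We have $y_1=1\ge V$. If stage $k$ ends, then $y_k>V$ by (F.1). For $k=1$, the Lipschitz property gives $0<h_1\le D(y_1)\le y_1-V$.

For $k\ge2$, convexity at the points $V<y_k<y_{k-1}$ gives
$$0<\frac{d_k^-}{y_k-V}\le\frac{D(y_k)-D(V)}{y_k-V}\le\frac{D(y_{k-1})-D(y_k)}{h_{k-1}}\le\frac{d_{k-1}^+-d_k^-}{h_{k-1}}.$$
So the denominator in step 4 is positive, and $0<h_k\le y_k-V$.

*Part (b).* In the first phase of a stage, $\ell_{y_k}\le1=\epsilon$. A policy that survives step 3 at accuracy $\epsilon$ has $\ell_{y_k}(w)\le\widehat D+3\epsilon<8\epsilon$. This is $16$ times the next accuracy.

*Part (c).* The definition of $h_k$ and the AM–GM inequality give
$$\frac{d_k^-}{d_{k-1}^+}=\frac{h_k}{h_k+h_{k-1}}\le\frac12\sqrt{\frac{h_k}{h_{k-1}}}.$$
Together with (F.1), this yields
$$\frac{d_k^-}{\sqrt{h_k}}\le\frac34\cdot\frac{d_{k-1}^-}{\sqrt{h_{k-1}}}.$$
Since $h_1=d_1^-$ and every $h_k\le1$, we obtain $d_k^-\le(3/4)^{k-1}$.

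By Lemma 4.3, a phase that finishes within the horizon has $\epsilon\ge T^{-1/2}$. Hence $d_k^-\ge4T^{-1/2}$ for every completed stage, and $k=O(\log T)$. ∎

## G Extensions to Other Settings

The derivation of (4.1) uses the model only through Lemma 4.3. It therefore holds, with a suitable $M$, for any method that estimates $r$ and $q$ on each group $A_i$ within $23\delta_i$.

**Arbitrary dependence.** The inequality $|r(b)-r(b')|\le|x(b)-x(b')|$ holds for every distribution. Divide $[0,1]$ into cells of length at most $\delta_i$. Probe one bid in each cell that meets $\widehat x(A_i)$, and use its estimate for the whole cell. The error is at most $4\delta_i$, and we may take $M(\epsilon)=1/\epsilon$. Then (4.1) gives $O((T\log T)^{2/3})$, which matches Theorem 3.4 up to logarithms.

**Competing bid always revealed.** One probe of $\max A_i$ reveals $\mathbf 1\{m\le b\}$ and $v\mathbf 1\{m\le b\}$ for all $b\in A_i$. Let the learner set $m'=m$ with probability $v$, and $m'=\infty$ otherwise. It can compute $\mathbf 1\{m'\le b\}$ for each $b\in A_i$, and $\mathbb P(m'\le b)=r(b)$. The Dvoretzky–Kiefer–Wolfowitz inequality then gives error $\delta_i$ for both $x$ and $r$. So $M=1$, and (4.1) gives $O(\sqrt T\log T)$ under arbitrary dependence. The $\Omega(\sqrt T)$ lower bound is the last case in the proof of Theorem 3.3.

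**Utility maximization.** Run a single stage with the loss $q(w)-r(w)$, and always eliminate and continue in step 3. The best policy is never eliminated, and the survivors at accuracy $\epsilon$ are within $4\epsilon$ of optimal. The proof of Theorem 4.5 then gives regret $O(\sqrt{K^*T}\log T)$ on $\mathcal A(\xi)$.

Rounding bids up to a grid of mesh $1/T$ does not control utility, because it also changes the set of impressions won. We therefore state this result for finite bid sets, uniformly in their size. With Proposition 3.5(b), the minimax utility regret under affiliation and winning-bid feedback is $\widetilde\Theta(T^{3/5})$.
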